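\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\newcommand{\NE}{\bm{\mathrm{H}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\journal{}

\begin{document}
\begin{frontmatter}

\title{A sixth-order phase transition in the von Neumann entropy of sparse random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The von Neumann entropy of the Erd\H{o}s--R\'enyi graph $G(n,c/n)$ is $\ln n+h(c)+o(1)$ in probability. We prove that $h$ is real analytic except at $c=1$, where the giant component appears. At that point $h$ has five continuous derivatives, and its sixth derivative diverges like a positive multiple of $\ln(1/|c-1|)$. The same holds for bond percolation on graphs with bounded mean square degree that converge locally to a supercritical unimodular Galton--Watson tree whose degrees have an exponential moment. The amplitude of the singularity is a universal constant times an explicit function of three moments of the degree. On Erd\H{o}s--R\'enyi graphs, neither the purity nor the degree entropy sees the transition.
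\end{abstract}

\end{frontmatter}

\section{Introduction}

A large network is often summarized by one number, and a change of that number is then read as a change of structure. The von Neumann graph entropy of Braunstein, Ghosh and Severini \cite{BGS} is a common choice. Chen et al.\ \cite{FINGER} used it to detect anomalies and bifurcations in evolving networks. Choi, He, Hu and Shi \cite{CHHS} developed fast quadratic approximations to it and tested them on random graphs of varying average degree. They left further analysis of the errors as an open problem.

What structure this entropy responds to is less well understood \cite{MRT}. Du et al.\ \cite{DLLS} showed that it is $(1+o(1))\ln n$ for dense random graphs. Liu, Fu and Wang \cite{LFW} showed that for unweighted graphs it is within an absolute constant of the entropy of the normalized degree sequence. These results do not tell us whether it notices the most basic global event in a network, the formation of a giant component. We show that it does, and we determine the order of the transition.

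\subsection{Von Neumann graph entropy}

Let $G$ be a simple graph with $n$ vertices and average degree $d>0$, and let $\bm L$ be its combinatorial Laplacian. Its density matrix is $\bm\rho_G=\bm L/\tr\bm L$, and its \emph{von Neumann entropy} is
\begin{equation}\label{eq:def}
\NE(G)=-\tr(\bm\rho_G\ln\bm\rho_G)=\ln n+\ln d-\frac{1}{nd}\tr(\bm L\ln\bm L),
\end{equation}
where $0\ln0=0$. A polynomial approximation to $\lambda\ln\lambda$ involves only neighborhoods of bounded radius. Dependence on larger scales must therefore come from the behavior of $\lambda\ln\lambda$ at $\lambda=0$.

\subsection{Sparse random graphs}

Let $D$ be a nonnegative integer random variable with $\E e^{\theta D}<\infty$ for some $\theta>0$. Put
\[
m=\E D,\qquad \nu=\frac{\E[D(D-1)]}{m},\qquad b=\frac{\E[D(D-1)(D-2)]}{m\nu^2}.
\]
We assume $m>0$ and $\nu>1$, which implies $b>0$. In the \emph{unimodular Galton--Watson tree} of $D$, the root has $D$ children, and every other vertex independently has $k-1$ children with probability $k\,\mathbb P(D=k)/m$.

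Let $G_n$ be simple graphs on $n$ vertices, random or deterministic, that satisfy two conditions.
\begin{itemize}
\item[(A1)] For every $\ell$, the empirical distribution of the rooted neighborhoods of radius $\ell$ converges in probability to the law of the first $\ell$ generations of this tree.
\item[(A2)] The mean square degree of $G_n$ is bounded in probability.
\end{itemize}
For $0<c<\nu$, let $G_n(c)$ be obtained by keeping each edge independently with probability $c/\nu$. The percolation threshold of the tree is $c=1$.

Taking $G_n=G(n,\nu/n)$ with $\nu$ large gives $G_n(c)=G(n,c/n)$ for any $c>0$, and here $b=1$. Random $d$-regular graphs with $d\ge3$ are also covered, with $b=(d-2)/(d-1)$, and so are $d$-regular graphs of growing girth. See \cite{Hofstad} for local convergence.

\begin{theorem}\label{thm:main}
Under these assumptions, $\NE(G_n(c))-\ln n$ converges in probability to a number $h(c)$ for each $c\in(0,\nu)$, and $h$ has the following properties.
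\begin{itemize}
\item[(1)] It is real analytic on $(0,1)\cup(1,\nu)$.
\item[(2)] It is five times continuously differentiable on $(0,\nu)$.
\item[(3)] There is a constant $S>0$, independent of $D$, such that
\[
h^{(6)}(c)\sim\frac{2160\,S}{b^3}\,\ln\frac1{|c-1|}\qquad\text{as }c\to1.
\]
\end{itemize}
In particular, for a polynomial $P$ of degree at most five,
\begin{equation}\label{eq:expansion}
h(c)=P(c)+\Big(\frac{3S}{b^3}+o(1)\Big)(c-1)^6\ln\frac1{|c-1|}.
\end{equation}
\end{theorem}

The exponent has a heuristic explanation. At distance $\delta$ from the threshold there are about $\delta^3n$ clusters of size $\delta^{-2}$ and diameter $\delta^{-1}$. Their lowest nonzero eigenvalues have order $\delta^3$, and these contribute about $\delta^6\ln(1/\delta)$ to \eqref{eq:def}. This argument does not exclude a larger singularity from the rest of the spectrum, nor does it exclude cancellation. In fact $S$ turns out to be the difference of two integrals of similar size.

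The limiting spectrum of a locally tree-like graph is described by a known recursion for the resolvent; see Bordenave and Lelarge \cite{BL}. Taking the Laplace transform of this recursion and reducing it formally to a differential equation near the threshold is an idea from the physics of random resistor networks. See Stinchcombe \cite{Stinchcombe} and Stephen \cite{Stephen}, and Bray and Rodgers \cite{BR} for the random graph Laplacian. Rigorous results on the bottom of the spectrum for fixed $c\ne1$ are given in \cite{KKM,HMT}. We are not aware of an earlier determination of the singularity of $h$. Our proof needs two further ingredients: bounds on derivatives in $c$ that are uniform across the threshold (Section~\ref{sec:main}), and the positivity of $S$ (Section~\ref{sec:positive}).

\section{Critical Approximations}\label{sec:main}

Put $f(y)=\E y^D$ and $\varphi(y)=1-f'(1-y/\nu)/m$. The function $\varphi$ is analytic in a complex neighborhood of $[0,\nu]$. On this interval it is increasing and concave, takes values in $[0,1]$, and has $\varphi'''\ge0$. Also $\varphi(0)=0$, $\varphi'(0)=1$ and $\varphi''(0)=-b$. Hence there is $\gamma>0$ such that, on $[0,\nu]$,
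\begin{equation}\label{eq:phi}
\begin{gathered}
y-\tfrac b2y^2\le\varphi(y)\le y-\gamma y^2,\\
\varphi'(y)\le1-\gamma y,\qquad \varphi(y)-y\varphi'(y)\ge\gamma y^2.
\end{gathered}
\end{equation}

For $r\ge0$, let $\xi_r$ be the sum of a Poisson$(r)$ number of independent exponential variables of mean one. It has mean $r$ and variance $2r$. Define
\[
K\psi(r)=\E\psi(\xi_r),\qquad e_\beta(r)=1-e^{-\beta r}.
\]
Then
\begin{equation}\label{eq:K}
Ke_\beta=e_{\beta/(1+\beta)},\qquad e_{\theta\beta}\ge\theta e_\beta\quad(0\le\theta\le1).
\end{equation}
Jensen's inequality gives $K\psi\le\psi$ for concave $\psi$. Let $\cB$ be the space of bounded complex Borel functions on $[0,\infty)$ that vanish at $0$, with the supremum norm. For $\psi\in\cB$ we have $|K\psi|\le\|\psi\|e_1$.

\subsection{Limiting entropy}

For $t>0$ and $0<c<\nu$, consider the order preserving map
\[
\cF_c\psi=e_t+(1-e_t)\,\varphi(cK\psi),\qquad \psi\in\cB,\quad 0\le\psi\le1.
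\]

\begin{lemma}\label{lem:fixed}
This map has the following properties.
\begin{itemize}
\item[(1)] It has exactly one fixed point $g$. For fixed $t$, the map $c\mapsto g\in\cB$ is continuous.
\item[(2)] The functions $g$ and $q:=cKg$ are increasing and concave, and $r^l|g^{(l)}(r)|\le l!\,g(r)$ for $l\ge1$.
\item[(3)] Suppose that $\beta>0$, $0<\kappa\le1/(2\nu)$ and
\begin{equation}\label{eq:sub}
c-1+\frac{\min(t,\beta)}{2\beta\kappa}\ge c\beta+\frac{bc^2\kappa}{2}.
\end{equation}
Then $g\ge\kappa e_\beta$ and $q\ge c\kappa e_\beta/(1+\beta)$.
\end{itemize}
\end{lemma}

\begin{proof}
(1) The iterates $\cF_c^\ell0$ increase to a fixed point. Every fixed point satisfies $g\le e_t+\nu e_1\le C_te_t$ for a constant $C_t\ge1$. Let $g,\tilde g$ be fixed points for $c,\tilde c$. Put $k=\min(1,\tilde c/c)$, and let $\theta$ be the largest number in $[0,1]$ with $\tilde g\ge\theta g$. By concavity of $\varphi$,
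\[
\tilde g\ge k\theta g+(1-k\theta)e_t\ge\big(k\theta+(1-k\theta)/C_t\big)g.
\]
The maximality of $\theta$ gives $1-\theta\le1-k\theta\le C_t(1-k)$. Exchanging $g$ and $\tilde g$ proves both uniqueness and continuity.

(2) On the percolated tree below a vertex other than the root, run the recursion
\begin{equation}\label{eq:rec}
Z_i=t+\sum_{j\text{ child of }i}\frac{Z_j}{1+Z_j},
\end{equation}
starting with the value $0$ at depth $\ell$. By \eqref{eq:K}, the value $Z$ at the top satisfies $\E e_Z=\cF_c^\ell0$. It increases with $\ell$ and is at most $t$ plus the number of children. In the limit, $g=\E e_Z$ and $q=c\,\E e_{Z/(1+Z)}$ for a finite positive random variable $Z$. The derivative bound follows from $y^le^{-y}\le l!(1-e^{-y})$.

(3) Let $\psi=\kappa e_\beta$, so that $\psi/(1+\beta)\le K\psi\le\psi$. By \eqref{eq:phi}, the function $y=\varphi(cK\psi)$ satisfies $(c-c\beta-bc^2\kappa/2)\psi\le y\le1/2$. Therefore
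\[
\cF_c\psi=y+(1-y)e_t\ge y+\frac{\min(t,\beta)}{2\beta\kappa}\,\psi\ge\psi.
\]
So the iterates of $\psi$ increase to $g$.
\end{proof}

Write $\bar d=mc/\nu$, and define
\begin{equation}\label{eq:R}
R(c,t)=\int_0^\infty e^{-tr}f\Big(1-\frac{q(r)}\nu\Big)dr,\qquad
J(c,t)=\frac{\bar d}{1+t}-1+tR(c,t).
\end{equation}

\begin{proposition}\label{prop:limit}
Let $\bm L$ be the Laplacian of $G_n(c)$. In probability, $n^{-1}\tr(\bm L+t\bm I)^{-1}\to R(c,t)$ and $\NE(G_n(c))-\ln n\to h(c)$, where
\begin{equation}\label{eq:h}
h(c)=\ln\bar d-\frac1{\bar d}\int_0^\infty J(c,t)\,dt.
\end{equation}
\end{proposition}

\begin{proof}
By (A1), the neighborhoods of fixed radius of two random vertices are disjoint with probability tending to one. A second moment bound then shows that $G_n(c)$ converges locally in probability to the percolated tree. By (A2), its average degree tends to $\bar d$.

For a vertex $i$, the reciprocal of $((\bm L+t\bm I)^{-1})_{ii}$ is the minimum of $x^T(\bm L+t\bm I)x$ subject to $x_i=1$. Suppose that the neighborhood of radius $\ell$ is a tree. Dropping terms from the quadratic form bounds the minimum below by the output of \eqref{eq:rec} started from $0$ at depth $\ell$. Forcing $x$ to vanish at distance at least $\ell$ bounds it above by the output started from $\infty$.

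On the limiting tree these two recursions correspond to iterating $\cF_c$ from $0$ and from $1_{\{r>0\}}$. Both iterations converge monotonically to $g$ by Lemma~\ref{lem:fixed}(1). At the root, both limits thus have Laplace transform $e^{-tr}f(1-q(r)/\nu)$. Since $1/Z=\int_0^\infty e^{-rZ}dr\le1/t$, the first claim follows.

For the second claim, use \eqref{eq:def} and
\[
\lambda\ln\lambda=\int_0^\infty\Big(\frac{\lambda}{1+t}-1+\frac{t}{\lambda+t}\Big)dt.
\]
The integrand is $O((1+\lambda^2)/(1+t)^2)$, and $n^{-1}\tr\bm L^2$ is bounded in probability by (A2). So we may pass to the limit under the integral.
\end{proof}

\subsection{Analyticity}

The derivative of $\cF_c$ at $g$ is the positive operator
\[
T\psi=M\cdot K\psi,\qquad M(r)=c\,e^{-tr}\varphi'(q(r))\le c.
\]
By \eqref{eq:phi},
\begin{equation}\label{eq:super}
g-Tg=e_t+(1-e_t)\big(\varphi(q)-q\varphi'(q)\big)\ge\gamma q^2.
\end{equation}

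\begin{lemma}\label{lem:analytic}
Let $0<c_0<\nu$ and $t_0\ge0$, with $(c_0,t_0)\ne(1,0)$. There are $C,\eta>0$ and $\theta<1$ such that, for every $t>t_0$:
\begin{itemize}
\item[(1)] At $c=c_0$ we have $\|T^N\|\le C\theta^N$ on $\cB$ for all $N$.
\item[(2)] The maps $c\mapsto g\in\cB$ and $c\mapsto J(c,t)$ extend analytically to the disc $|c-c_0|<\eta$, and there $|J(c,t)|\le C(1+t)^{-2}$.
\end{itemize}
\end{lemma}

\begin{proof}
(1) If $c_0<1$, use $\|T\|\le c_0$. Otherwise $q\ge\kappa_1e_1$ with $\kappa_1>0$ independent of $t$. For $t_0>0$ this follows from $g\ge e_{t_0}$. For $c_0>1$ it follows from Lemma~\ref{lem:fixed}(3) with small $\kappa$ and $\beta$. Now apply $cK$ to \eqref{eq:super}. Since $\mathbb P(\xi_r\ge1)\ge e_1(r)/e$, we obtain
\[
q-K(Mq)\ge c\gamma K(q^2)\ge\kappa_2e_1\ge\kappa_2q/c
\]
with $\kappa_2>0$ independent of $t$. Thus $K(Mq)\le\theta q$ for some $\theta<1$. The claim follows from $T^{N+1}\psi=M(KM)^NK\psi$ and $|K\psi|\le\|\psi\|q/\kappa_1$.

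(2) Keep $g$ and $T$ at their values for $c_0$. The map $(c,\psi)\mapsto\cF_c\psi$ is analytic and bounded on a complex ball about $(c_0,g)$, with radius and bound independent of $t$. By (1), $(I-T)^{-1}$ is bounded independently of $t$. Hence there are $\eta,\eta_1>0$, independent of $t$, such that for $|c-c_0|<\eta$ the map
\[
\psi\mapsto\psi-(I-T)^{-1}(\psi-\cF_c\psi)
\]
contracts the ball $\|\psi-g\|\le\eta_1$ into the ball of half that radius. Its fixed point is analytic in $c$. For real $c$ it is the fixed point of Lemma~\ref{lem:fixed}, because the latter is continuous in $c$ and so cannot leave the smaller ball.

Formula \eqref{eq:R} now extends $R$ analytically, with $|tR|\le C$. This bounds $J$ for $t\le1$. For $t\ge1$, the fixed point equation gives $|1-g(r)|\le Ce^{-tr}$ throughout the disc. Since
\[
\E[e^{-t\xi_r};\,\xi_r>0]=e^{-rt/(1+t)}-e^{-r}\le r/t,
\]
we have $q=ce_1+O(r/t)$. Therefore $f(1-q/\nu)=1-\bar dr+O(r^2+r/t)$, and $tR=1-\bar d/t+O(t^{-2})$.
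\end{proof}

\subsection{Derivative bounds}

We now work near $(c,t)=(1,0)$. Put
\begin{gather*}
\delta=c-1,\qquad s=|\delta|+t^{1/3},\\
\omega(r)=\min(1,sr),\qquad \sigma(r)=s+\min(1,\sqrt{tr}).
\end{gather*}
For the rest of this section $s$ is sufficiently small. Implied constants may depend on the law of $D$ and on integer indices, but not on $c$, $t$ or $r$. Since $t\le s^3$, we have $\sigma\asymp s$ whenever $sr$ is bounded.

We shall use the function $e_\beta$ with $\beta=24s$. For $\beta r\le1$ it satisfies
\begin{equation}\label{eq:gain}
e_\beta-Ke_\beta\ge e^{-\beta r}\frac{\beta^2r}{1+\beta}\ge4s\beta r.
\end{equation}

\begin{lemma}\label{lem:size}
There are constants $\varepsilon>0$ and $X\ge1$ with the following properties.
\begin{itemize}
\item[(1)] $g\lesssim\omega\sigma$ and $s+q\asymp\sigma$.
\item[(2)] If $\delta<-0.9s$, then $1-M\gtrsim\sigma$ everywhere.
\item[(3)] If $\delta\ge-0.9s$, then $q\gtrsim s\,e_{\varepsilon s}$ everywhere, and $1-M\gtrsim\sigma$ for $sr\ge X$.
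\end{itemize}
\end{lemma}

\begin{proof}
(1) From $Kg\le g$ and \eqref{eq:phi} we get $g\le tr+cg-\gamma c^2g^2$. Hence $g\lesssim\sigma$ and $q\lesssim\sigma$.

Let $\beta=24s$, $W=\beta r+e_\beta$ and $N=\sup_{r>0}g/W<\infty$. For $\beta r\ge1$ we have $g/W\lesssim s$. For $\beta r\le1$, \eqref{eq:gain} gives $cKW\le(1-s)W$, so
\[
g\le tr+cKg\le\big(t/\beta+(1-s)N\big)W.
\]
It follows that $N\lesssim s+t/(\beta s)\lesssim s$. Thus $g\lesssim s^2r$, and $g\lesssim\omega\sigma$.

If $s^2\le tr_0\le1$, then $t\le1/r_0\le s\le\sqrt{tr_0}$. So \eqref{eq:sub} holds with $\beta=1/r_0$ and $\kappa$ a small fixed multiple of $\sqrt{tr_0}$. This gives $q(r_0)\gtrsim\sqrt{tr_0}$. As $q$ is increasing, $s+q\gtrsim\sigma$ everywhere.

(2) By \eqref{eq:phi},
\begin{equation}\label{eq:M}
1-M\ge c\gamma q-\delta,
\end{equation}
and the claim follows from (1).

(3) Take $\kappa=3s/(2b)$ and $\beta=\varepsilon s$, with $\varepsilon\le1/10$. The right side of \eqref{eq:sub} is at most $0.9s$, so \eqref{eq:sub} holds if $\delta\ge0.9s$. Otherwise $|\delta|\le0.9s$ and $t\ge s^3/1000$, and it holds if $\varepsilon\le b/5400$. Hence $q\ge c\kappa e_{\varepsilon s}/(1+\varepsilon s)$.

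For large $X$ and $sr\ge X$ this gives $q\ge1.4s/b$, and so
\[
M\le(1+s)\varphi'(1.4s/b)\le1-0.3s.
\]
Combined with \eqref{eq:M}, this yields $1-M\gtrsim s+q\asymp\sigma$.
\end{proof}

The next lemma shows that inverting $I-T$ costs only the local factor $1/\sigma(r)$, which is much smaller than $1/s$ when $r$ is large.

\begin{lemma}\label{lem:resolvent}
Let $j\ge0$ be an integer.
\begin{itemize}
\item[(1)] $K(\omega\sigma^{-j})\lesssim\omega\sigma^{-j}$.
\item[(2)] If $\psi\in\cB$ and $|\psi-T\psi|\le\omega\sigma^{1-j}$, then $|\psi|\lesssim\omega\sigma^{-j}$.
\end{itemize}
\end{lemma}

\begin{proof}
We first find an increasing function $W\asymp\omega$ and a constant $\gamma_1>0$ with
\begin{equation}\label{eq:W}
TW\le(1-\gamma_1\sigma)W.
\end{equation}
Let $\beta=24s$. If $\delta<-0.9s$, then $W=e_\beta$ works by Lemma~\ref{lem:size}(2). Suppose that $\delta\ge-0.9s$. By \eqref{eq:gain}, $Ke_\beta\le e_\beta$ and Lemma~\ref{lem:size}(3),
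\[
e_\beta-Te_\beta\gtrsim\sigma\omega\qquad\text{if }sr\le1/24\text{ or }sr\ge X.
\]
In the remaining range, $e_\beta-Te_\beta\ge-s$.

Choose a constant $B$ with $g\le Bs$ for $sr\le X$, and let $\hat g=\min(g/s,B)\lesssim\omega$. Where $g>Bs$ we have $M\le1$, so $\hat g-T\hat g\ge0$. Elsewhere \eqref{eq:super} gives $\hat g-T\hat g\ge\gamma q^2/s$, which is $\gtrsim s$ in the remaining range. Thus $W=e_\beta+B_1\hat g$ satisfies \eqref{eq:W} for a large constant $B_1$.

Next let $k>0$ and $\ell>k+1$. By \eqref{eq:K} and the substitution $y=z/(1+z)$,
\begin{align*}
\Gamma(k)\,\E(\ell+\xi_r)^{-k}
&=\int_0^\infty z^{k-1}e^{-\ell z-rz/(1+z)}dz\\
&=\int_0^1y^{k-1}(1+z)^{k+1}e^{-\ell z-ry}dy
\le\frac{\Gamma(k)}{(\ell-k-1+r)^{k}}.
\end{align*}
The last step uses $1+z\le e^z$ and $z\ge y$. Put $Q=1+(\Lambda s^2+tr)^{-j/2}$. Taking $k=j/2$ and $\ell=\Lambda s^2/t\ge\Lambda/s$, we can choose the constant $\Lambda$ so that $KQ\le(1+\gamma_1s/2)Q$. This is trivial for $j=0$. Note that $Q\asymp\sigma^{-j}$.

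Since $Q$ is decreasing, Chebyshev's association inequality gives $K(\chi Q)\le K\chi\cdot KQ$ for increasing $\chi$. Taking $\chi=\omega$ proves (1). Taking $\chi=W$ gives
\[
T(WQ)\le(1-\gamma_1\sigma/2)WQ.
\]
Under the hypothesis of (2), therefore, $|\psi-T\psi|\lesssim(I-T)(WQ)$. By Lemma~\ref{lem:analytic}(1), $\psi=\sum_{N\ge0}T^N(\psi-T\psi)$. Positivity of $T$ and telescoping give $|\psi|\lesssim WQ$.
\end{proof}

\begin{proposition}\label{prop:derivatives}
For $k\ge1$ we have $|\partial_c^kg|\lesssim e^{-tr}\omega\sigma^{1-k}$ and
\begin{equation}\label{eq:Rk}
\partial_c^kR=-\frac m\nu\int_0^\infty\partial_c^kg\,dr+O\Big(\int_0^\infty e^{-tr}\sigma^{2-k}dr\Big).
\end{equation}
Moreover,
\begin{equation}\label{eq:bound}
t\,|\partial_c^kR|\lesssim
\begin{cases}\ln(1/s),&k\le3,\\ s^{3-k},&k\ge4.\end{cases}
\end{equation}
\end{proposition}

\begin{proof}
Write $g_k=\partial_c^kg$ and $q_k=\partial_c^kq=cKg_k+kKg_{k-1}$. For a function $\chi$ analytic near $[0,\nu]$, the chain rule expresses $\partial_c^k\chi(q)-\chi'(q)q_k$ as a sum of bounded multiples of products $q_{k_1}\cdots q_{k_l}$. Here $l\ge2$, $k_i\ge1$ and $\sum k_i=k$.

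We show by induction that $|g_k|,|q_k|\lesssim\omega\sigma^{1-k}$. For $k=0$ this follows from Lemma~\ref{lem:size}(1) and $Kg\le g$. If it holds for smaller indices, then $Kg_{k-1}$ and all the products above are $O(\omega\sigma^{2-k})$. Differentiating the fixed point equation gives $|g_k-Tg_k|\lesssim\omega\sigma^{2-k}$. Lemma~\ref{lem:resolvent} completes the induction.

Since $\chi'(q)=\chi'(0)+O(\sigma)$, it follows that
\[
\partial_c^k\chi(q)=\chi'(0)q_k+O(\omega\sigma^{2-k}).
\]
Apply this to $\chi=\varphi$, where $g_k=e^{-tr}\partial_c^k\varphi(q)$, and to $\chi(y)=f(1-y/\nu)$. This gives the first two claims. Finally, the substitution $y=tr$ gives
\[
t|\partial_c^kR|\lesssim\int_0^\infty e^{-y}\big(s+\min(1,\sqrt y)\big)^{1-k}dy,
\]
which implies \eqref{eq:bound}.
\end{proof}

\subsection{Scaling limit}

We need a comparison principle on the half-line.

\begin{lemma}\label{lem:compare}
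Let $V\ge0$ be continuous on $(0,\infty)$, with $\int_1^\infty xV\,dx=\infty$. Let $\psi\in C[0,\infty)\cap C^2(0,\infty)$ satisfy $\psi(0)\ge0$, $\psi=O(1+x)$ and $-\psi''+V\psi\ge0$. Then $\psi\ge0$.
\end{lemma}

\begin{proof}
The function $\psi$ is concave wherever it is negative. If it is negative somewhere, then it stays negative, and $\psi(x)\le-\varepsilon x$ for some $\varepsilon>0$ and all large $x$. Then $\psi''\le-\varepsilon xV$, so $\psi'\to-\infty$. This contradicts $\psi=O(1+x)$.
\end{proof}

The limit is described by the equation
\begin{equation}\label{eq:ode}
xU''=\tfrac12U^2-aU-x,
\end{equation}
where primes denote derivatives in $x$ and $a$ is a parameter.

\begin{proposition}\label{prop:scaling}
There is a unique formal power series solution $U=\sum_{k\ge0}u_k(x)a^k$ of \eqref{eq:ode} such that $u_k\in C^2(0,\infty)$, $u_0$ is nondecreasing, and
\begin{equation}\label{eq:uk}
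|u_k(x)|\le C_k\min(1,x)(1+x)^{(1-k)/2}.
\end{equation}
For $k\ge4$, put $S_k=\int_0^\infty u_k\,dx$. As $t\to0$ and $\delta^3/t\to0$,
\begin{equation}\label{eq:asym}
\partial_c^kR(c,t)=-\frac{m\,k!}{\nu b}\,(bt)^{-k/3}\big(S_k+o(1)\big).
\end{equation}
\end{proposition}

\begin{proof}
Let $\cA=-\partial_x^2+u_0/x$. The equations for the coefficients are $xu_0''=u_0^2/2-x$ and
\begin{equation}\label{eq:hier}
x\cA u_k=u_{k-1}-\frac12\sum_{i=1}^{k-1}u_iu_{k-i}\qquad(k\ge1).
\end{equation}
The function $u_0$ is nonnegative, nondecreasing and not identically zero. If $\tilde u_0$ is another solution, Lemma~\ref{lem:compare} with $V=(u_0+\tilde u_0)/(2x)$ applies to $\pm(u_0-\tilde u_0)$. Thus $u_0$ is unique. The same lemma with $V=u_0/x$ shows that each $u_k$ is unique.

For existence, put $\tau=(bt)^{1/3}$ and, for $|a|\le1$,
\[
U_t(x,a)=\frac b\tau\,g(x/\tau)\qquad\text{with }c=1+a\tau.
\]
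Here $s\asymp\tau$. Lemma~\ref{lem:size} and Proposition~\ref{prop:derivatives} show that $\partial_a^kU_t$ satisfies a bound of the form \eqref{eq:uk}, uniformly in $t$ and $a$. Lemma~\ref{lem:fixed}(2) bounds the derivatives in $x$. By the Arzel\`a--Ascoli theorem, every sequence $t\to0$ has a subsequence along which $U_t$ converges locally uniformly on $(0,\infty)\times[-1,1]$. The bounds on higher derivatives imply that each $\partial_a^kU_t$ and each $\partial_x^lU_t$ also converges locally uniformly.

By Lemma~\ref{lem:fixed}(2), $g(y)$ differs from its quadratic Taylor polynomial at $r$ by $O(g(r)|y-r|^3/r^3)$. For $y\ge r/2$ this is Taylor's theorem, and for $y<r/2$ every term is $O(g(r))$. Since $\E|\xi_r-r|^3=O(r^{3/2})$ for $r\ge1$,
\[
Kg(r)=g(r)+rg''(r)+O\big(g(r)r^{-3/2}\big).
\]
At $r=x/\tau$ with $x>0$ fixed, the fixed point equation becomes
\[
tr+\delta g+rg''-\tfrac b2g^2=O(\tau^{5/2}).
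\]
Multiplying by $b/\tau^2$ shows that every subsequential limit solves \eqref{eq:ode}.

Differentiate that equation in $a$, in the sense of distributions. The Taylor coefficients of the limit at $a=0$ are continuous and solve \eqref{eq:hier}, so they are smooth. They also satisfy \eqref{eq:uk}. This proves existence, and uniqueness then gives
\[
\partial_a^kU_t(x,a)\to k!\,u_k(x)\qquad\text{as }(t,a)\to(0,0).
\]

For $k\ge4$ the bound \eqref{eq:uk} is integrable. Hence
\[
\int_0^\infty\partial_c^kg\,dr=\frac{\tau^{-k}}b\int_0^\infty\partial_a^kU_t\,dx=\frac{k!\,\tau^{-k}}b\big(S_k+o(1)\big).
\]
The error in \eqref{eq:Rk} is $O(t^{-1}s^{4-k}\ln(1/s))=o(\tau^{-k})$.
\end{proof}

The constants $S_k$ do not depend on $D$. We next express the first three through coefficients of lower order. Put $w=1-u_1$ and $\langle\psi\rangle=\int_0^\infty\psi(x)\,dx/x$. Equations \eqref{eq:hier} read
\begin{equation}\label{eq:low}
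\begin{gathered}
x\cA u_1=u_0,\qquad x\cA u_2=\tfrac12(1-w^2),\qquad x\cA u_3=wu_2,\\
x\cA u_4=wu_3-\tfrac12u_2^2,\qquad x\cA u_5=wu_4-u_2u_3.
\end{gathered}
\end{equation}
In particular $\cA w=0$ and $w(0)=1$. Lemma~\ref{lem:compare} gives $0\le w\le1$, $u_2\ge0$ and $u_3\ge0$.

\begin{lemma}\label{lem:identity}
We have $S_4=-\frac1{12}\langle(1-w^2)u_2\rangle<0$, $S_5=-\frac13\langle wu_2^2\rangle<0$, and
\[
S_6=\tfrac16\langle u_2^3\rangle-\tfrac12\langle wu_2u_3\rangle.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:uk} and the differential equations, $u_k'$ and $u_k''$ are bounded near $0$, and $u_k''=O(x^{-k/2})$ at infinity. Taylor's formula on an interval of length $x^{1/4}$ gives $u_k'=O(x^{1/4-k/2})$. These bounds remove all boundary terms below.

Consider the formal series $Y=\partial_aU$ and $N=xU'+U-aY$. Differentiating \eqref{eq:ode} gives
\[
-xY''+(U-a)Y=U,\qquad -xN''+(U-a)N=3x.
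\]
Therefore
\[
3Y-\frac{U^2-aUY}{x}=\Big(NY'-N'Y+\frac{U^2}2\Big)'.
\]
The coefficient of $a^{k-1}$ in the last bracket vanishes at $0$ and is $O(x^{(3-k)/2})$ at infinity. Integrating, we obtain for $k\ge4$
\begin{equation}\label{eq:poho}
3kS_k=\frac{3-k}2\sum_{i+j=k-1}\langle u_iu_j\rangle.
\end{equation}

By \eqref{eq:low} and integration by parts, for $3\le j\le5$,
\[
\langle u_0u_j\rangle=\langle u_1\,x\cA u_j\rangle,\qquad
\langle(1-w^2)u_j\rangle=2\langle u_2\,x\cA u_j\rangle.
\]
Using also $u_1(1+w)=1-w^2$, we find
\begin{align*}
\langle u_0u_3+u_1u_2\rangle&=\langle(1-w^2)u_2\rangle,\\
\langle2u_0u_4+2u_1u_3+u_2^2\rangle&=\langle2(1-w^2)u_3+wu_2^2\rangle=5\langle wu_2^2\rangle,\\
\langle u_0u_5+u_1u_4+u_2u_3\rangle&=\langle(1-w^2)u_4+wu_2u_3\rangle=3\langle wu_2u_3\rangle-\langle u_2^3\rangle.
\end{align*}
Substituting in \eqref{eq:poho} gives the three formulas. The first two signs are strict because $w>0$ near $0$ and, by the differential equations, none of $u_0,u_1,u_2$ vanishes on an interval.
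\end{proof}

\section{The Universal Constant}\label{sec:positive}

We now prove that $S:=S_6$ is positive, using explicit subsolutions and supersolutions. All decimal coefficients of polynomials in this section are exact.

It is convenient to rescale. Let $\ell=354^{1/3}$, replace $w(x)$ by $w(\ell x)$, and put
\[
V(x)=\frac{\ell\,u_0(\ell x)}{x},\qquad v(x)=\frac{2u_2(\ell x)}{\ell},\qquad y(x)=\frac{2u_3(\ell x)}{\ell^2}.
\]
With $\cA=-\partial_x^2+V$, the equations become
\[
xV^2-2(xV)''=708,\quad \cA w=0,\quad \cA v=\frac{1-w^2}x,\quad \cA y=\frac{wv}x,
\]
and Lemma~\ref{lem:identity} gives
\begin{equation}\label{eq:S}
S=\frac{354}{48}\big(\langle v^3\rangle-6\langle wvy\rangle\big).
\end{equation}
We write $z=1/(1+x)$. Then $(z^k)''=k(k+1)z^{k+2}$ and $1/x=z/(1-z)$.

\subsection{Comparison functions}

Define
\begin{align*}
V_+&=6+38z+21.3z^4+9z^6,\\
V_-&=42.5z+13z^2+18z^6,\\
v_-&=10^{-3}(94z-54z^2+195z^5-201z^8-34z^{14}).
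\end{align*}

\begin{lemma}\label{lem:poly}
The following four polynomials in $x$ are nonnegative for $x\ge0$:
\begin{align*}
P_1&=(1+x)^{12}\big(xV_+^2-2(xV_+)''-708\big),\\
P_2&=(1+x)^{12}\big(708-xV_-^2+2(xV_-)''\big),\\
P_3&=(1+x)^{16}\big(0.75+1.55z^{16}-z^6(V_+-72z^2)\big),\\
P_4&=10^3(1+x)^{20}\Big(\sum_{j=1}^{16}z^j+v_-''-V_+v_-\Big).
\end{align*}
\end{lemma}

\begin{proof}
Their coefficients, in increasing order of degree, are as follows.
\begin{center}
\begin{tabular}{c|l}
$P_1$ & $0.8,\ 250.09,\ -161.24,\ -1066.86,\ -137.64,\ 3836.49,\ 8562,$\\
 & $9997.2,\ 6843.6,\ 2687.6,\ 712,\ 340,\ 180,\ 36$\\ \hline
$P_2$ & $2,\ 135.75,\ 958.5,\ -2037.25,\ -7646,\ -278.5,\ 34513,$\\
 & $78375.5,\ 91360,\ 64246.75,\ 27560.5,\ 6689.75,\ 708$\\ \hline
$P_3$ & $0,\ 22.2,\ 94.5,\ 78,\ 28.5,\ 880.2,\ 3548.7,\ 7068,\ 9112.5,$\\
 & $8482,\ 6000,\ 3276,\ 1365,\ 420,\ 90,\ 12,\ 0.75$\\ \hline
$P_4$ & $102,\ 1343.1,\ 5736.3,\ 25597.1,\ 158704.2,\ 535695.6,\ 1069748,$\\
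 & $1458278.8,\ 1468878.4,\ 1071179.9,\ 476249.1,\ 89888.3,\ 130487.2,$\\
 & $362733.8,\ 437405.2,\ 304851.8,\ 134296,\ 37332,\ 6036,\ 436$
\end{tabular}
\end{center}
This settles $P_3$ and $P_4$. The inequalities $162x\le27+243x^2$ and $138x^3\le69x^2+69x^4$ give
\[
P_1\ge x(223-1379x^2+3767x^4).
\]
The inequalities $2038x^3\le135x+7700x^5$ and $8000x^5\le1600x^4+10000x^6$ give
\[
P_2\ge x^2(958-9246x^2+24513x^4).
\]
Both brackets are quadratics in $x^2$ with negative discriminant.
\end{proof}

\begin{lemma}\label{lem:barriers}
For $x>0$ we have the following bounds.
\begin{itemize}
\item[(1)] $72z^2\le V\le V_+$.
\item[(2)] $0\le z^8-w\le0.02(1-z^8)$.
\item[(3)] $0\le v_-\le v\le10^{-4}x\sum_{i=0}^{14}d_iz^i$, where $d_0,\dots,d_{14}$ are
\begin{gather*}
139,\ 278,\ 421,\ 573,\ 739,\ 932,\ 1170,\ 1503,\\
2478,\ 1608,\ 741,\ 468,\ 294,\ 170,\ 76.
\end{gather*}
\end{itemize}
\end{lemma}

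\begin{proof}
(1) Since $P_1,P_2\ge0$, Lemma~\ref{lem:compare} applies to $\pm x(V_\pm-V)$ with the potential $(V+V_\pm)/2$. Hence $V_-\le V\le V_+$. Also
\[
V_--72z^2=z(42.5-59z+18z^5).
\]
The bracket is smallest when $z^4=59/90<0.9^4$, and there it equals $42.5-47.2z>0$.

(2) Put $\psi=z^8-w$. Then $\psi(0)=0$ and $\cA\psi=(V-72z^2)z^8\ge0$, so $\psi\ge0$. Let $\cA_0=-\partial_x^2+72z^2$, and note that
\[
\cA_0z^k=\big(72-k(k+1)\big)z^{k+2}.
\]
Since $P_3\ge0$,
\[
\cA_0\psi\le\cA\psi\le0.75z^2+1.55z^{18}
=\cA_0\Big(\frac{0.75}{72}(1-z^8)+\frac{1.55}{200}(z^8-z^{16})\Big).
\]
Lemma~\ref{lem:compare} gives the claim, because $0.75/72+1.55/200<0.02$.

(3) The polynomial $v_-$ vanishes at $z=1$, and $v_-/(1-z)$ has nonnegative coefficients. So $v_-\ge0$. Using $P_4\ge0$ and $0\le w\le z^8$, we get
\[
\cA v_-\le-v_-''+V_+v_-\le\sum_{j=1}^{16}z^j=\frac{1-z^{16}}x\le\cA v.
\]
Thus $v\ge v_-$.

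By (2), $1-w^2\le1-z^{16}+0.04z^8(1-z^8)$. Together with $2z^{10}\le z^9+z^{11}$, this gives
\[
\cA_0v\le\cA v\le\sum_{-1\le k\le14,\ k\ne8}\theta_kz^{k+2},
\]
where $\theta_k=1$ for $k\le6$, $\theta_7=\theta_9=1.56$, and $\theta_k=1.04$ for $k\ge10$. By Lemma~\ref{lem:compare},
\[
\frac vx\le\sum_{k\ne8}\frac{\theta_k}{72-k(k+1)}\cdot\frac{z(z^k-z^8)}{1-z}.
\]
The right side is a polynomial in $z$. Its coefficient of $z^i$ is
\[
\sum_{k=-1}^{i-1}\frac{\theta_k}{72-k(k+1)}\quad(0\le i\le8),\qquad
\sum_{k=i}^{14}\frac{\theta_k}{k(k+1)-72}\quad(9\le i\le14).
\]
Rounding these numbers up gives $10^{-4}d_i$.
\end{proof}

\subsection{Positivity}

\begin{proposition}\label{prop:positive}
$S>4\cdot10^{-5}$.
\end{proposition}

\begin{proof}
Expand $v_-^3/(1-z)=\sum_{k=3}^{41}p_kz^k$. Then
\begin{equation}\label{eq:I1}
\langle v^3\rangle\ge\int_0^1\frac{v_-^3}{z(1-z)}\,dz=\sum_{k=3}^{41}\frac{p_k}k=6.8351\ldots\times10^{-4}.
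\end{equation}

Put $I=\langle wvy\rangle$. Integration by parts and $V\ge72z^2$ give
\[
I=\int_0^\infty(y'^2+Vy^2)\,dx\ge\int_0^\infty(y'^2+72z^2y^2)\,dx=\int_0^\infty(y'+8zy)^2dx.
\]
Another integration by parts and the Cauchy--Schwarz inequality give
\[
(i+15)\int_0^\infty z^{i+8}y\,dx=\int_0^\infty z^{i+7}(y'+8zy)\,dx\le\sqrt{\frac I{2i+13}}.
\]
Now $y\ge0$, and $wv/x\le10^{-4}\sum_id_iz^{i+8}$ by Lemma~\ref{lem:barriers}. Hence
\[
\sqrt I\le10^{-4}\sum_{i=0}^{14}\frac{d_i}{(i+15)\sqrt{2i+13}}<0.01063.
\]
Thus $6I<6.78\times10^{-4}$. Combining this with \eqref{eq:S} and \eqref{eq:I1} proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The limit exists by Proposition~\ref{prop:limit}.

(1) This follows from \eqref{eq:h} and Lemma~\ref{lem:analytic}(2) with $t_0=0$.

(2) Fix a small $t_0>0$. By Lemma~\ref{lem:analytic}(2), $\int_{t_0}^\infty J\,dt$ is analytic near $c=1$. So, up to a function analytic near $c=1$, $h(c)$ equals
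\[
-\frac{\nu}{mc}\int_0^{t_0}tR(c,t)\,dt.
\]
For $k\le5$, \eqref{eq:bound} gives $t|\partial_c^kR|\lesssim t^{-2/3}$ uniformly in $c$ near $1$. Dominated convergence proves the claim.

(3) For $c\ne1$, \eqref{eq:bound} gives $t|\partial_c^6R|\lesssim1/(|\delta|^3+t)$. Hence
\[
h^{(6)}(c)=-\frac{\nu}{mc}\int_0^{t_0}t\,\partial_c^6R\,dt+O(1).
\]
Fix $\eta>0$. By \eqref{eq:asym} there are $\Lambda$ and $t_1\in(0,t_0)$ such that
\[
\Big|\frac\nu m\,t\,\partial_c^6R+\frac{720S}{b^3t}\Big|\le\frac\eta t\qquad\text{for }\Lambda|\delta|^3\le t\le t_1.
\]
The integrals over $(0,\Lambda|\delta|^3)$ and $(t_1,t_0)$ stay bounded as $\delta\to0$. The integral of $1/t$ over the middle range is $3\ln(1/|\delta|)+O(1)$. Since $\eta$ is arbitrary and $S>0$, (3) follows. Integrating six times gives \eqref{eq:expansion}.
\end{proof}

\section{Applications}

Theorem~\ref{thm:main} identifies a feature of the entropy that approximations by moments or degrees miss. For $G(n,c/n)$ and fixed $k$, the moment $n^{-1}\tr\bm L^k$ converges to a polynomial in $c$. For example, $n\tr(\bm\rho_G^2)\to1+2/c$, so the Taylor approximation of \cite{CHHS}, minus $\ln n$, converges to a rational function of $c$. The degree entropy minus $\ln n$ converges to $\ln c-c^{-1}\E[N\ln N]$, where $N$ is Poisson with mean $c$. All these limits are analytic on $(0,\infty)$.

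More generally, let $F$ be any function of class $C^6$ near $c=1$. Comparing its Taylor expansion with \eqref{eq:expansion} gives
\[
|h(c)-F(c)|\ge\Big(\frac{3S}{b^3}-o(1)\Big)(c-1)^6\ln\frac1{|c-1|}.
\]
On Erd\H{o}s--R\'enyi graphs, the limiting error of the Taylor approximation therefore has exactly one singular point in $(0,\infty)$, the percolation threshold. The same is true of the limiting gap between the degree entropy and the von Neumann entropy.

The estimates also apply to the R\'enyi entropies $\NE_\alpha(G)=(1-\alpha)^{-1}\ln\tr(\bm\rho_G^\alpha)$.

\begin{theorem}\label{thm:renyi}
Under the assumptions of Theorem~\ref{thm:main}, let $0<\alpha<1$. Then $\NE_\alpha(G_n(c))-\ln n$ converges in probability to a function $h_\alpha(c)$. This function is analytic for $c\ne1$, and it is of class $C^k$ for every integer $k<3+3\alpha$. For $\alpha=1/3$ and $\alpha=2/3$, its derivative of order $3+3\alpha$ is asymptotic to a negative multiple of $\ln(1/|c-1|)$ as $c\to1$.
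\end{theorem}

\begin{proof}
We have $\lambda^\alpha=\frac{\sin\pi\alpha}\pi\int_0^\infty t^{\alpha-1}\frac{\lambda}{\lambda+t}\,dt$. The argument of Proposition~\ref{prop:limit} then gives
\[
h_\alpha(c)=\frac1{1-\alpha}\ln\Big(\frac{\sin\pi\alpha}{\pi\,\bar d^{\,\alpha}}\int_0^\infty t^{\alpha-1}\big(1-tR(c,t)\big)dt\Big).
\]
The integral is positive because $q(r)>0$ for $r>0$. Lemma~\ref{lem:analytic}(2) gives $1-tR=O(1/(1+t))$ on the complex discs, which proves analyticity. By \eqref{eq:bound}, $t^\alpha\partial_c^kR$ has an integrable bound near $t=0$, uniform in $c$, whenever $k<3+3\alpha$.

If $k=3+3\alpha\in\{4,5\}$, then \eqref{eq:asym} and $S_k<0$ show that $t^\alpha\partial_c^kR$ is asymptotic to a positive multiple of $1/t$ for $|\delta|^3\ll t\ll1$. The range $t\le\Lambda|\delta|^3$ contributes $O(1)$ by \eqref{eq:bound}. We conclude as in Theorem~\ref{thm:main}(3).
\end{proof}

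\section{Final remarks}

For the graphs considered here, the limiting von Neumann entropy locates the percolation threshold as its only singular point. The singularity is weak, however, and our results give no rate of convergence in $n$. Three questions remain open.

\begin{itemize}
\item[(1)] We assumed that the degree has an exponential moment. For power law degrees with an infinite third moment, $b$ is infinite and the quadratic term in \eqref{eq:ode} must be replaced. What is the order of the transition in that case?

\item[(2)] The proof needs a tree as the local limit, so it does not cover Watts--Strogatz graphs, which have many short cycles. Does percolation on these graphs also produce a transition of order six?

\item[(3)] Theorems~\ref{thm:main} and \ref{thm:renyi} show that the exponent $3+3\alpha$ is attained for $\alpha=1/3$, $2/3$ and $1$. Is it attained for every $\alpha\in(0,1)$?
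\end{itemize}

\end{document}
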